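# On the Dynamic Controllability of Restricted Disjunctive Temporal Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted disjunctive temporal problems (RDTPs) extend simple temporal problems with multiple time windows and two-way choices between windows, and are solvable in strongly polynomial time. We ask how much of this tractability survives when some durations are chosen by nature from given intervals, and are observed only when they end. We assume continuous time, integer constants, positive durations and an agent that may react instantaneously. We first show that *dynamic controllability* can be decided in pseudo-polynomial time $O(N^3H^3+MH)$, for $N+1$ events, $M$ intervals and horizon $H$. The reason is that conflicts between two inequalities suffice both for deciding the problem and for executing it. We then show that the problem is PSPACE-complete for numbers written in binary, even when its only disjunction forbids one interval to one event. Finally, in time polynomial in the input size and $1/\varepsilon$, we either refute controllability or find a strategy that meets every constraint to within $\varepsilon H$.

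## Introduction

Simple temporal problems (STPs) consist of bounds on the differences between events, and are solved by shortest paths (see (Dechter *et al.* 1991)). They have two well-known tractable extensions.

The first adds limited disjunctions. An RDTP (see (Kumar 2005)) has events $X_0,X_1,\ldots,X_N$, with $X_0=0$, and constraints of three types:

- (Type 1) $L\le W-V\le U$.
- (Type 2) $(L_1\le V\le U_1)\vee\cdots\vee(L_k\le V\le U_k)$.
- (Type 3) $(L_1\le V\le U_1)\vee(L_2\le W\le U_2)$.

Here $V$ and $W$ are events. Kumar gave a pseudo-polynomial algorithm, and then strongly polynomial ones based on the fact that minimal conflicts among disjuncts have size at most two. Faster algorithms appear in (Comin and Rizzi 2018), and applications to logistics in (Sartori *et al.* 2023).

The second extension lets nature choose some durations (see (Vidal and Fargier 1999)). A problem is *dynamically controllable* if the agent can always meet the constraints while reacting only to what it has observed. Here too, a pseudo-polynomial algorithm (see (Morris *et al.* 2001)) was followed by strongly polynomial ones (see (Morris and Muscettola 2005) and (Morris 2014)).

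In this paper, we combine the two extensions, and call the result an RDTPU (RDTP with uncertainty). Selecting disjuncts in advance no longer works. Suppose that a delivery $C$ arrives at an unknown time in $[1,10]$, that it must be signed for at a time $X$ with $1\le X-C\le3$, and that the office is open during $[0,5]$ and $[7,13]$. Neither window suffices alone. Yet the agent succeeds by choosing $X=C+1$ if $C\le4$, and $X=C+3$ otherwise.

For general disjunctions, dynamic controllability can be decided by timed games (see (Cimatti *et al.* 2016)), and is PSPACE-complete (see (Bhargava and Williams 2019)). That hardness proof uses small constants, so the general problem has no pseudo-polynomial algorithm unless P = PSPACE. However, it uses a growing number of disjunctions that RDTPs do not allow, as well as disjunctive durations. We are not aware of an earlier pseudo-polynomial algorithm or hardness result for RDTPUs.

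We will first show that RDTPUs can be controlled in pseudo-polynomial time (Theorem 1). We will then show that the next step taken for both parent formalisms is impossible unless P = PSPACE: with binary numbers, a single Type 2 constraint with two disjuncts makes the problem PSPACE-complete (Theorem 2). Finally, we will recover polynomial time by allowing a small tolerance (Theorem 3).

## Dynamic Strategies and Execution Games

In this section, we will fix the model and establish two of its basic properties.

An RDTPU consists of an RDTP, a horizon $H$, and a set of *links* $(A,l,u,C)$ with $1\le l\le u$. After the *activation* event $A$, nature executes the *contingent* event $C$ with a delay $\omega_C\in[l,u]$. Each contingent event ends exactly one link. All other events are *executable* by the agent, and these include $X_0$ and all activation events. Constraints may involve events of either kind.

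All constants are integers of absolute value at most $H$, and the intervals of Types 2 and 3 lie in $[0,H]$. We write $M$ for the total number of intervals in the constraints. A *schedule* $s$ assigns a real time to every event. It is *valid* if $s(X_0)=0$, all times lie in $[0,H]$, and all constraints and link bounds hold.

**Definition 1** (*dynamic controllability*): A *scenario* $\omega$ gives a duration to every link. A *strategy* $\sigma$ maps each scenario to a schedule $s=\sigma(\omega)$ with $s(C)=s(A)+\omega_C$ for every link. Two schedules *differ at time $t$ in $V$* if exactly one of them places $V$ at $t$. A strategy is *dynamic* if any two distinct schedules of it differ in a contingent event at the earliest time at which they differ. An RDTPU is *dynamically controllable* (DC) if some dynamic strategy produces only valid schedules.

This is the usual notion with instantaneous reaction. We say that $s$ and $s'$ *agree before* $t$ if $\min(s(V),t)=\min(s'(V),t)$ for all $V$.

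**Lemma 1:** Let $\sigma$ be dynamic, $s=\sigma(\omega)$ and $s'=\sigma(\omega')$. If $s(A)+\min(\omega_C,\omega'_C)\ge t$ for every link with $\omega_C\ne\omega'_C$, then $s$ and $s'$ agree before $t$.

**Proof:** Otherwise they first differ at some $t_0<t$, in a contingent event $C$. Its activation precedes $t_0$ in one schedule, so $s(A)=s'(A)$. Hence $\omega_C\ne\omega'_C$ and $t_0=s(A)+\min(\omega_C,\omega'_C)\ge t$, a contradiction. ∎

We will construct strategies through the following *execution game*. A state $(t,v)$ consists of the current time $t$ and the times $v$ of the events executed so far. The initial state is $(0,\emptyset)$. A link is *pending* if $A$ is executed and $C$ is not, and its *deadline* is then $v(A)+u$.

In each round, the agent names an unexecuted executable event $X$ and a time $t'\ge t$. If no such event remains, $t'=\infty$. Nature then does one of the following:

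1. It ends a pending link at a time that is at least $\max(t,v(A)+l)$, at most $t'$, and at most every pending deadline.
2. It lets $X$ occur at $t'$, provided that $t'$ is less than every pending deadline.

The clock moves to the time of the executed event. After $N+1$ rounds, the agent wins if $v$ is valid.

**Lemma 2:** If the agent can win the execution game, the RDTPU is DC.

**Proof:** Fix a winning policy. Given $\omega$, let nature take the pending link with the least $v(A)+\omega_C$, breaking ties in a fixed order, and end it at that time if this is at most $t'$. Otherwise, let $X$ occur. These moves are legal, and produce a valid schedule $\sigma(\omega)$.

For two scenarios, consider the first round with different outcomes, and let $\tau$ be the earlier of the two outcome times. The schedules agree before $\tau$, and no pending link ends before $\tau$ in either scenario. If the same pending links ended at $\tau$ in both, nature's rule would give the same outcome. The schedules therefore differ at $\tau$ in a contingent event, so $\sigma$ is dynamic. ∎

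## Bounded Conflicts Revisited

In this section, we will replace Kumar's conflicts between disjuncts by conflicts between inequalities, and give four rules for deriving them.

**Definition 2** (*facts and conflicts*): A *fact* is an inequality $V<a$ or $V>a$ whose *threshold* $a$ is a real number in $J=(-1,2H+1)$. A *conflict* is a set of at most two facts. A schedule *realizes* a conflict if it satisfies all of its facts. The *initial* conflicts are:

- $\{X_0>0\}$, and $\{V<0\}$ and $\{V>H\}$ for every $V$.
- All conflicts $\{V<a,\ W>a+w\}$, for each inequality $W-V\le w$ stated by a Type 1 constraint or by the bounds of a link.
- $\{V<L_1\}$, $\{V>U_k\}$ and all $\{V>U_j,\ V<L_{j+1}\}$, for each Type 2 constraint, after its intervals are merged and sorted.
- All $\{p,q\}$ with $p\in\{V<L_1,\ V>U_1\}$ and $q\in\{W<L_2,\ W>U_2\}$, for each Type 3 constraint.

**Lemma 3:** A schedule is valid if and only if it realizes no initial conflict.

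**Proof:** Only the detection of a violated inequality $W-V\le w$ needs comment. If all times lie in $[0,H]$ and $s(W)-s(V)>w$, take $a$ slightly below $s(W)-w$. Then $a$ and $a+w$ lie in $J$, and $s$ realizes $\{V<a,\ W>a+w\}$. ∎

For a contingent event $C$ and a fact $q$, define

$$
e_C(q)=\begin{cases}a'-u' & \text{if } q \text{ is } C'>a' \text{ for a link } (A',l',u',C') \text{ with } C'\ne C,\\ \text{the threshold of } q & \text{otherwise.}\end{cases}
$$

Informally, nature can change the time of $C$ after $e_C(q)$ while keeping $q$ true. A conflict is *derived* if it follows from the initial conflicts by finitely many applications of the rules in Figure 1.

| Rule | From | Derive | Condition |
|---|---|---|---|
| R1 | $D\cup\{p\}$ | $D\cup\{p'\}$ | $p'$ is on the same event and implies $p$ |
| R2 | $D\cup\{V>a\}$ and $D'\cup\{V<b\}$ | $D\cup D'$ | $a<b$ |
| R3 | $D\cup\{C<b\}$ | $D\cup\{A<b-l\}$ | $e_C(q)<b$ for $q\in D$ |
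| R4 | $D\cup\{C>a\}$ | $D\cup\{A>a-u\}$ | $e_C(q)<a-u+l$ for $q\in D$ |

Figure 1: The derivation rules. Here $(A,l,u,C)$ is a link, $D$ and $D'$ contain at most one fact each, and all thresholds must lie in $J$.

R1 and R2 are weakening and resolution for ordered domains. R3 and R4 are inspired by the lower-case and upper-case reductions of (Morris and Muscettola 2005), which act on differences rather than absolute times. They also resemble universal reduction for quantified Boolean formulas (see (Kleine Büning *et al.* 1995)). No rule creates a conflict of size three.

**Lemma 4:** If a dynamic strategy $\sigma$ produces only valid schedules, none of its schedules realizes a derived conflict.

**Proof:** We use induction on the derivation. Lemma 3 handles the initial conflicts, and R1 and R2 are immediate. Suppose that $s=\sigma(\omega)$ realizes the conclusion of R3 or R4. We will construct $\omega'$ such that $s'=\sigma(\omega')$ realizes the premise. Write $D=\{q\}$, and ignore $q$ if $D$ is empty.

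For R3, the induction hypothesis gives $s(C)\ge b$. Choose $t$ with $\max(s(A)+l,\ e_C(q))<t<b$, and set $\omega'_C=t-s(A)$, which lies between $l$ and $\omega_C$. For R4, choose $t=s(A)+l$ and set $\omega'_C=u$. In both cases,

$$e_C(q)<t,\qquad s(A)<t\le s(A)+\min(\omega_C,\omega'_C).$$

If $q$ is $C'>a'$ for a different link, and $s(C')\ge t$, also set $\omega'_{C'}=u'$. Leave all other durations unchanged. By Lemma 1, $s$ and $s'$ agree before $t$. In particular $s'(A)=s(A)$, so $s'(C)<b$ for R3 and $s'(C)>a$ for R4.

It remains to check that $s'$ satisfies $q$. Agreement before $t$ preserves every inequality on one event with threshold below $t$. This settles the case in which $e_C(q)$ is the threshold of $q$. Otherwise $q$ is $C'>a'$ for a different link. If $s(C')<t$, then $s'(C')=s(C')$. If $s(C')\ge t$, note that $s(A')\ge s(C')-u'>a'-u'$ and $a'-u'<t$. Hence $s'(A')>a'-u'$, and $s'(C')=s'(A')+u'>a'$. ∎

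## A Pseudo-Polynomial-time Algorithm for RDTPUs

By Lemma 4, deriving the empty conflict refutes controllability. In this section, we will prove the converse, and then compute the derived conflicts. Figure 2 shows the resulting algorithm.

> **ALGORITHM:** CONTROL-RDTPU
> **INPUT:** An RDTPU.
> **OUTPUT:** "Not DC", or an execution that ends in a valid schedule.
> (1) Close the initial conflicts under R1–R4 (Lemma 9).
> (2) If the empty conflict is derived, RETURN "Not DC".
> (3) While some event is unexecuted:
> &emsp;(a) Find a safe schedule $s$ in the box of the current state (Lemma 5).
> &emsp;(b) Let $X$ be the unexecuted executable event with the least $s(X)$, if any.
> &emsp;(c) Wait until time $s(X)$ or until a contingent event occurs.
> &emsp;(d) If a contingent event occurred, record it. Otherwise, execute $X$.
> **END ALGORITHM**

Figure 2: Checking and executing an RDTPU.

### Safe Execution

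**Definition 3** (*boxes and safety*): A *box* gives each event a nonempty interval $[x,y]$ or $[x,\infty)$. A fact *holds* on a box if it is true throughout the box, and a conflict holds if all its facts do. A box is *safe* if no derived conflict holds on it.

A schedule is a box of single points, and a safe schedule is valid by Lemma 3. Any box containing a safe schedule is safe. The next Lemma adapts the usual backtrack-free argument for path-consistent networks (see (Dechter *et al.* 1991) and (Deville *et al.* 1999)).

**Lemma 5:** Every safe box contains a safe schedule.

**Proof:** It suffices to shrink the interval of one event $V$ to a point while preserving safety. Let its endpoints be $x$ and $y\le\infty$. Call $b$ a *lower bound* if some $D\cup\{V<b\}$ is derived with $D$ holding on the box. By safety, every lower bound is at most $y$. Let $\beta$ be the supremum of $x$ and all lower bounds. It is finite because $J$ is bounded, and $x\le\beta\le y$. Shrink the interval to $\beta$.

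Suppose that a derived conflict holds on the smaller box. Call one of its facts *new* if it does not hold on the original box. If $V>a$ is new, then $x\le a<\beta$, so some lower bound exceeds $a$. R2 then replaces $V>a$ by at most one fact, which is not new.

After at most two such steps, every new fact has the form $V<b$ with $b>\beta$. If there are two, R1 merges them. If one remains, its threshold is a lower bound greater than $\beta$, which is impossible. If none remains, the original box was not safe. ∎

The *box of a state* $(t,v)$ gives each executed event $V$ the point $v(V)$, each pending contingent event $C$ the interval $[v(A)+u,\infty)$, and every other event the interval $[t,\infty)$. The agent thus plans as though every pending link will last as long as possible.

More generally, for $0\le t\le H$, a *$t$-box* is a box in which each interval is a point of $[0,t]$, or $[t,\infty)$, or, for a contingent event with upper duration bound $u$, an interval $[x,\infty)$ with $x\le t+u$. We will use the following property.

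> (∗) Let $\delta>0$. Any fact that holds on a $t$-box and concerns an event other than $C$ can be strengthened to a fact $q$ that still holds and has $e_C(q)<t+\delta$.

Indeed, if $V>a$ holds, then $e_C(V>a)<t$ already. If $V<b$ holds, then $V$ is a point of $[0,t]$, and we can replace $b$ by $\min(b,t+\delta/2)$.

The next two Lemmas show that safety survives the start and the end of a link $(A,l,u,C)$.

**Lemma 6:** Suppose that a safe $t$-box gives $A$ the point $t$ and $C$ the interval $[t,\infty)$. It remains safe when the interval of $C$ is replaced by $[t+u,\infty)$.

**Proof:** A derived conflict holding on the new box must contain a fact about $C$. All such facts have the form $C>a$ with $a<t+u$. By R1 and (∗), we may assume that the conflict is $D\cup\{C>a\}$, where $t+u-\frac12<a<t+u$, $D$ holds on the old box, and $e_C(q)<t+\frac12$ for $q\in D$.

Since $l\ge1$, we have $t+\frac12<a-u+l$. R4 therefore derives $D\cup\{A>a-u\}$. As $a-u<t$, this conflict holds on the old box, a contradiction. ∎

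**Lemma 7:** Suppose that a safe $t$-box gives $A$ the point $x$ and $C$ the interval $[x+u,\infty)$, where $x+l\le t\le x+u$. It remains safe when the interval of $C$ is replaced by the point $t$.

**Proof:** The only facts that hold on the new box but not on the old one are those of the form $C<b$ with $b>t$. After merging by R1, a derived conflict holding on the new box is therefore $D\cup\{C<b\}$, with $b>t$ and $D$ holding on both boxes.

A fact $q\in D$ either is $C>a$ with $a<t$, or concerns another event. By R1 and (∗), we may assume that $e_C(q)<b$. R3 then derives $D\cup\{A<b-l\}$. As $x\le t-l<b-l$, this conflict holds on the old box, a contradiction. ∎

**Lemma 8:** If the empty conflict is not derived, step (3) of Figure 2 wins the execution game.

**Proof:** We show that the box of the current state is always safe. Initially, the only facts that hold are $V>a$ with $a<0$. R2 removes each of these from a conflict by using $\{V<0\}$. An unsafe initial box would therefore yield the empty conflict.

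Now let the box of $(t,v)$ be safe, and let $s$ be the safe schedule chosen by the agent. The agent names $X$ and $t'=s(X)$, or $t'=\infty$ if no executable event remains. Let $\tau$ be the time of the event executed in this round. Every unexecuted event $V$ has $s(V)\ge\tau$:

- If $V$ is executable, then $s(V)\ge t'\ge\tau$.
- If $V$ ends a pending link, then $s(V)$ is at least its deadline, which is at least $\tau$.
- Otherwise $V$ follows an unexecuted activation event in the valid schedule $s$.

Hence $\tau\le H$, and the box of $(\tau,v)$ is a $\tau$-box containing $s$, so it is safe. If nature ends a link, Lemma 7 shows that the next box is safe. Otherwise $\tau=s(X)$, and the box still contains $s$ after $X$ is fixed at $\tau$. We then apply Lemma 6 to each link activated by $X$.

The final box is a safe schedule, and is therefore valid. ∎

### Computing the Conflicts

There are infinitely many conflicts. We group them using the region equivalence of timed automata (see (Alur and Dill 1994)). Two tuples of reals are *equivalent* if they have the same integer parts, the same weak ordering of fractional parts, and the same fractional parts equal to zero. By piecewise linear interpolation, this is the case exactly when one tuple is mapped to the other by an increasing bijection $\varphi:\mathbb R\to\mathbb R$ satisfying

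$$\varphi(0)=0,\qquad \varphi(x+1)=\varphi(x)+1.$$

The *class* of a conflict, or of a rule application, records its events, the directions of its inequalities, and the equivalence class of its thresholds.

**Lemma 9:** The derived conflicts form a union of classes, which can be listed in time $O(N^3H^3+MH)$. Given this list, the schedule of Lemma 5 can be found with $O(N^2H^2)$ arithmetic operations.

**Proof:** Every such $\varphi$ preserves $J$, the integers, and comparisons between thresholds shifted by integers. It therefore maps initial conflicts to initial conflicts, and rule applications to rule applications. Derivability thus depends only on the class.

There are $O(N^2H^2)$ classes of conflicts, and the initial ones can be listed in time $O((N+M)H)$. In R2 we may require $\lfloor a\rfloor=\lfloor b\rfloor$, because R1 can first lower $b$ to just above $a$. Each rule application then involves at most three freely chosen events, at most three freely chosen integer parts, and one of a constant number of orderings of fractional parts. There are therefore $O(N^3H^3)$ classes of applications. Each is a propositional Horn clause over the classes of conflicts, and forward chaining takes time linear in their number (see (Dowling and Gallier 1984)).

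To compute $\beta$ in Lemma 5, scan the $O(NH^2)$ derived classes containing a fact $V<b$. The thresholds in a class range over a point, an open segment or an open triangle. Requiring the other fact to hold on the box bounds one coordinate, so the supremum of $b$ takes constant time per class. We repeat this for each event. ∎

**Theorem 1:** For an RDTPU, the following are equivalent: (i) it is DC, (ii) the empty conflict is not derived, and (iii) the agent can win the execution game. These conditions can be decided in time $O(N^3H^3+MH)$. When they hold, execution takes $O(N^2H^2)$ arithmetic operations per event.

**Proof:** Every schedule realizes the empty conflict, so (i) implies (ii) by Lemma 4. Lemma 8 shows that (ii) implies (iii), and Lemma 2 that (iii) implies (i). The running times follow from Lemma 9. ∎

## The Hardness of a Single Forbidden Interval

In this section, we will show that the running time cannot be made polynomial in the binary input size unless P = PSPACE. Propagated backwards through a chain of links, one forbidden interval can split into exponentially many. We will use these copies to encode the positions of a game.

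A *stage* leads from an executable event $Z$ to a new executable event $Z'$ through a new contingent event $C$. It always includes the constraint $1\le Z'-C\le3$. There are two kinds of stage.

- **FORK($\Delta$)**, for an integer $\Delta\ge1$, has the link $(Z,1,\Delta+3,C)$ and the additional constraint $4\le Z'-Z\le\Delta+4$. Write the duration as $1+x$ and put $Z'=Z+4+y$. Nature chooses $x\in[0,\Delta+2]$, and the constraints say that $y$ lies in $I(x)=[x-2,x]\cap[0,\Delta]$.
- **FILTER** has the link $(Z,1,2,C)$. Write the duration as $2+x$ and put $Z'=Z+3+y$. Nature chooses $x\in[-1,0]$, and the constraints say that $y$ lies in $I(x)=[x,x+2]$.

The interval $I(x)$ is never empty. The *pullback* of a set $G\subseteq\mathbb R$ through a stage is

$$\{z:\ z+I(x)\subseteq G\text{ for some choice } x \text{ of nature}\}.$$

Consider a chain of $m$ stages through $Z_0=X_0,Z_1,\ldots,Z_m$, and put $z_i=y_1+\cdots+y_i$. Then $Z_m=c+z_m$, where $c$ counts $4$ for each FORK and $3$ for each FILTER. Take the horizon large enough never to bind, and require $z_m\notin G_m$ for some open interval $G_m$. Let $G_{i-1}$ be the pullback of $G_i$ through stage $i$.

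**Lemma 10:** The chain is DC if and only if $0\notin G_0$.

**Proof:** If $z_{i-1}\notin G_{i-1}$, then after observing $x_i$ the agent can choose $y_i\in I(x_i)$ with $z_i\notin G_i$. When $0\notin G_0$, this gives valid schedules. The events occur in the strict order $Z_0,C_1,Z_1,\ldots$, so two of these schedules first differ in the first link whose durations differ. The strategy is thus dynamic.

Conversely, take a dynamic strategy with only valid schedules. All links after stage $i$ are activated no earlier than $Z_i$ and last at least one unit. By Lemma 1, $z_i$ depends only on $x_1,\ldots,x_i$. If $0\in G_0$, we can therefore choose $x_1,x_2,\ldots$ in turn so that $z_i\in G_i$ for all $i$. This violates the final constraint. ∎

For a set $K$ of integers, write $\langle K\rangle=\bigcup_{k\in K}(4k-1,4k+1)$ and $K-d=\{k-d:k\in K\}$.

**Lemma 11:** Let $d\ge1$ be an integer. The pullback of $\langle K\rangle$ through FORK($4d$) is $\langle K\cup(K-d)\rangle$. Its pullback through the chain consisting of FILTER followed by FORK($4d-1$) is $\langle K\cap(K-d)\rangle$.

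**Proof:** In FORK($\Delta$), we have $I(0)=\{0\}$ and $I(\Delta+2)=\{\Delta\}$. Every $I(x)$ contains $0$ (if $x\le2$), contains $\Delta$ (if $x\ge\Delta$), or has length $2$. Since $\langle K\rangle$ contains no closed interval of length $2$, its pullback is $\langle K\rangle\cup(\langle K\rangle-\Delta)$. Taking $\Delta=4d$ proves the first claim.

For $\Delta=4d-1$, this pullback is $G=\langle K\rangle\cup(\langle K-d\rangle+1)$. It lies in the union of the separated intervals $(4k-1,4k+2)$. It fills the $k$th interval if $k\in K\cap(K-d)$. Otherwise, its part in that interval is empty or is an open interval of length $2$.

Hence $[w,w+2]\subseteq G$ exactly when $w\in(4k-1,4k)$ for some $k\in K\cap(K-d)$. The pullback of $G$ through FILTER consists of the numbers $w-x$ with such a $w$ and with $x\in[-1,0]$. These form $\langle K\cap(K-d)\rangle$. ∎

In the *subset-sum game*, an existential and a universal player alternately choose one number from each of a given sequence of pairs of natural numbers. The existential player wins if the chosen numbers sum to a given target $T$. With binary numbers, deciding the winner is PSPACE-complete (see Lemma 2 of (Fearnley and Jurdziński 2013), which builds on (Travers 2006)).

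**Theorem 2:** With numbers written in binary, deciding whether an RDTPU is DC is PSPACE-complete. This holds even if the only disjunctive constraint is one Type 2 constraint with two disjuncts.

**Proof:** Take a subset-sum game. Subtract the smaller number of each pair from both members of the pair and from $T$, and discard pairs of equal numbers. Apart from trivial instances, we obtain $T\ge0$ and $n\ge1$ moves, where move $j$ adds either $0$ or $d_j\ge1$.

Put $K_n=\{T\}$. Put $K_{j-1}=K_j\cup(K_j-d_j)$ if move $j$ is existential, and $K_{j-1}=K_j\cap(K_j-d_j)$ if it is universal. The existential player wins exactly when $0\in K_0$.

Build a chain with FORK($4d_j$) for each existential move, and FILTER followed by FORK($4d_j-1$) for each universal move. Set $H=c+4T+1+\sum_j(4d_j+2)$, and add the constraint

$$(0\le Z_m\le c+4T-1)\ \vee\ (c+4T+1\le Z_m\le H).$$

Then $G_m=\langle K_n\rangle$, so $G_0=\langle K_0\rangle$ by Lemma 11. By Lemma 10, the chain is DC exactly when the existential player loses. PSPACE is closed under complement, so hardness follows.

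For membership, Theorem 1 lets us decide the execution game instead. By the proof of Lemma 8, we may restrict the agent's finite proposals to $[0,H]$. Each of the $N+1$ rounds then introduces at most two reals, both in $[0,2H]$. The maps $\varphi$ above preserve legal moves and validity, so equivalent histories have the same winner. An alternating machine can therefore play the game in polynomial time, storing only integer parts and the ordering of the fractional parts together with zero. Alternating polynomial time equals PSPACE (see (Chandra *et al.* 1981)). ∎

The strategy in Lemma 10 waits at least one unit after every observation. The hardness therefore does not depend on instantaneous reaction.

## Applications to Large Horizons

The reduction above depends on meeting constraints with a precision far finer than the horizon. We will now show that a small tolerance removes the difficulty. For an RDTPU $P$, let $P^{+\delta}$ have the same links, horizon $H+\delta$, and every constraint interval widened by $\delta$ at both ends. Intervals of Types 2 and 3 are cut off at $0$.

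**Lemma 12:** Let $P'$ be an RDTPU obtained from $P^{+2g}$ by changing each link bound by at most $g$. If $P$ is DC, so is $P'$.

**Proof:** Let $\sigma$ control $P$. For a scenario $\omega$ of $P'$, let $\hat\omega$ replace each duration by the nearest duration allowed in $P$. Define $\sigma'(\omega)$ by placing the executable events as in $\sigma(\hat\omega)$, and the contingent events according to $\omega$. Each event moves by at most $g$ and remains nonnegative, so the schedule is valid for $P'$.

Suppose that $\sigma'(\omega)$ and $\sigma'(\omega')$ first differ at $t$, and do so in an executable event. Then $\sigma(\hat\omega)$ and $\sigma(\hat\omega')$ first differ at some $t_0\le t$, in a contingent event $C$. Its activation time $x$ is the same in all four schedules. Say $\hat\omega_C<\hat\omega'_C$, so that $t_0=x+\hat\omega_C$.

Then $\omega_C<\omega'_C$. Also $\omega_C\le\hat\omega_C$, because $\hat\omega_C$ is below the upper bound in $P$. Thus $\sigma'(\omega)$ and $\sigma'(\omega')$ differ in $C$ at time $x+\omega_C\le t$, and this time must equal $t$. Hence $\sigma'$ is dynamic. ∎

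**Theorem 3:** Given an RDTPU $P$ and an integer $1\le g\le H$, we can either establish that $P$ is not DC or construct a dynamic strategy that controls $P^{+5g}$, using $O(N^3(H/g)^3+MH/g)$ arithmetic operations.

**Proof:** Obtain $Q$ from $P^{+2g}$ by rounding to multiples of $g$: upwards for the link bounds and the horizon, and outwards for the constraint intervals. Dividing by $g$ gives an RDTPU with horizon at most $H/g+3$, to which we apply Theorem 1.

If $P$ is DC, then so is $Q$, by Lemma 12. If $Q$ is DC, the construction in Lemma 12 gives a strategy for $Q^{+2g}$ with the original link bounds. Its constraint intervals and horizon lie within those of $P^{+5g}$. ∎

For $0<\varepsilon\le1$, taking $g=\lfloor\varepsilon H/5\rfloor$ gives tolerance $\varepsilon H$ with $O(N^3/\varepsilon^3+M/\varepsilon)$ operations. If $\varepsilon H<5$, Theorem 1 solves the problem exactly within the same bound.

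## Conclusions and Future Work

We showed that conflicts of size two continue to characterize RDTPs when interval durations are chosen by nature. They yield a pseudo-polynomial algorithm for dynamic controllability, an execution procedure, and an approximation scheme. With binary numbers, however, a single forbidden interval makes the exact problem PSPACE-complete.

Two questions remain. Our reduction uses a growing number of links, and we do not know whether the problem is fixed-parameter tractable in that number. Our soundness proof for R3 uses the fact that each duration ranges over one interval, and we do not know whether a pseudo-polynomial algorithm exists when durations range over unions of intervals.
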